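# The mini-batch growth rate selects the minimizer in a stochastic gradient method with non-monotone line search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient method; Non-monotone line search; Increasing mini-batch size; Edge of stability

**Abstract.** We study stochastic gradient descent with mini-batch sizes $N_k\sim c_0k^p$, $p>1$, and a non-monotone line search which compares losses computed on different mini-batches. We show that the exponent $p$ decides which minimizers the method can reach. Near a minimizer at which the first trial learning rate is unstable in one direction, the expected error is $N_k^{-\theta+o(1)}$, where $\theta\in[1/2,1]$ is an explicit function of the sharpness. On a manifold of minimizers, the iterates follow the gradient flow of the sharpness and stop where $p\theta=1$. For $1<p<2$, this means that stability is governed by the moment of order $4/p-2$ of a random product driven by moving-window records. The effect is absent for the monotone line search.

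## 1. Introduction

Training a machine learning model amounts to solving

$$\min_{x\in\mathbb R^d} f(x)\equiv\mathbb E[f_i(x)],\tag{1}$$

where $i$ labels a random example. A finite sum corresponds to a uniformly distributed index. Franchini, Porta, Ruggiero, Trombini and Zanni [1] address (1) by stochastic gradient descent (SGD) with two devices. The mini-batch size follows an a priori schedule which makes the gradient variances summable. The learning rate is found by backtracking from a value $\alpha_{\max}$, using as reference the largest of the last $M+1$ losses, each computed on its own mini-batch.

The analysis in [1] assumes $\alpha_{\max}<2/L$, where $L$ is the Lipschitz constant of $\nabla f$. However, a line search is most useful when $L$ is unknown, and neural networks have continua of minimizers with very different curvatures. This suggests a question: *does the schedule only determine how fast the method converges, or also where it converges?*

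**Related works.** The max-type line search is due to Grippo, Lampariello and Lucidi [2]. Its linear convergence was proved by Dai [3], whose argument we adapt in Lemma 2.3. Non-monotone searches with variable sample size are studied in [4], and stochastic line searches under interpolation in [5,6]. These results concern convergence and its rate, and do not identify the limit.

The largest Hessian eigenvalue is called the *sharpness*. Gradient descent with learning rate $\alpha$ typically operates at the "edge of stability", where the sharpness is about $2/\alpha$ [7]. Mini-batch noise lowers this level [8]. Galli et al. [9] show that non-monotone searches operate at the edge of stability and reduce the sharpness in experiments. Their theory gives convergence and lower bounds on the step size in the deterministic case. For constant-step SGD at interpolating minimizers, Wu, Ma and E [10] proposed a mean-square stability criterion. Chemnitz and Engel [11] proved that the attainable minimizers are characterized by the sign of a Lyapunov exponent, which is the closest precedent for our theorems.

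We use three further ideas from the literature. Oscillations transverse to a manifold of minimizers generate a drift which reduces curvature [12–14]. Random linear recursions have power-law tails [15], also in SGD [16,17]. The generating function of moving-window records satisfies a differential equation found by Kitaev [18].

**Contributions.** We consider non-interpolating minimizers at which exactly one Hessian eigenvalue exceeds $2/\alpha_{\max}$. To each of them we attach an explicit exponent $\theta\in[1/2,1]$, defined in (4). Under non-degeneracy conditions, we prove the following.

- At an isolated minimizer, the expected error is $N_k^{-\theta+o(1)}$ (Theorem 2.1).
- Minimizers with $p\theta>1$ are stable. From those with $p\theta<1$, the iterates descend the sharpness and stop where $p\theta=1$ (Theorem 2.2).
- Almost surely, the limit is not a minimizer with $p\theta<1$, unless it is a critical point of the sharpness (Theorem 2.3).

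Thus schedules which all have summable variances lead to different limits. As $p$ goes from $1$ to $2$, the stability criterion passes continuously from mean-square type to Lyapunov type. We know of no earlier exact law for the minimizer selected by a non-monotone stochastic line search.

**Notations.** The $\sigma$-algebra $\mathcal F_k$ is generated by the initial point and the mini-batches preceding iteration $k$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on it. The constants $c,C>0$ and $r\in(0,1)$ may change from line to line, and never depend on the iteration indices.

**Outline of the paper.** Section 2 describes the algorithm and proves the three theorems. Section 3 computes the selected sharpness for the line search parameters of [1]. Section 4 draws conclusions.

## 2. The general algorithm and the analysis of its limit points

Starting at an iteration $k_0$, we consider

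$$x^{(k+1)}=x^{(k)}-\alpha_kg_k,\qquad g_k=\nabla f_{\mathcal N_k}(x^{(k)}),\qquad f_{\mathcal N_k}=\frac1{N_k}\sum_{i\in\mathcal N_k}f_i,\tag{2}$$

with the learning rate of [1, Algorithm 1].

> **Algorithm 1.** Given $\alpha_{\max}>0$, $\beta,\gamma\in(0,1)$ and an integer $M$, let $\alpha_k$ be the largest $\alpha\in\{\alpha_{\max}\beta^j:j\ge0\}$ such that
> $$f_{\mathcal N_k}(x^{(k)}-\alpha g_k)+\gamma\alpha\|g_k\|^2\le\max_{0\le j\le\min\{k-k_0,M\}}f_{\mathcal N_{k-j}}(x^{(k-j)}).$$

The search is monotone for $M=0$. We take $M\ge1$ unless stated otherwise.

**Assumptions**

**(A)** The $f_i$ are of class $C^4$. They and their derivatives up to order four are bounded on compact sets, uniformly in $i$.

**(B)** $\Gamma$ is a smooth embedded manifold of local minimizers of $f$, possibly a single point. At $z\in\Gamma$, the kernel of $H(z)=\nabla^2f(z)$ is the tangent space. Each $f_i$ is constant on $\Gamma$, and these constants have mean $f^*$ and positive variance.

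**(C)** The mini-batches are independent, $\mathcal N_k$ consists of $N_k$ independent draws, and $N_k/k^p\to c_0\in(0,\infty)$ for some $p>1$.

The losses are constant on $\Gamma$ whenever its points give the same predictions, as happens with the rescaling symmetries of a network. Independent draws are also the model behind the variance bound [1, Eq. (18)].

Let $\lambda(z)$ be the largest eigenvalue of $H(z)$, let $P(z)$ be its eigenprojector, and put $u(z)=\alpha_{\max}\lambda(z)$. We call $z\in\Gamma$ *regular* if

- **(R1)** $\lambda(z)$ is simple, $u(z)>2$, and all other eigenvalues are smaller than $2/\alpha_{\max}$;
- **(R2)** $\beta^ju(z)\notin\{1,2(1-\gamma)\}$ for all $j\ge0$;
- **(R3)** $\mathbb E\|P(z)\nabla f_i(z)\|^2>0$.

The regular points form an open subset of $\Gamma$. On it, let $\alpha_*(z)$ be the largest trial value $\alpha_{\max}\beta^j$ below $2(1-\gamma)/\lambda(z)$. This function is locally constant. Set

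$$a=u-1>1,\qquad b=|1-\alpha_*\lambda|\in(0,1),\qquad h(s)=\sum_{j=1}^M\frac{s^j}{j},$$

and define

$$J(q)=b^q\int_0^1\exp\Big(\big(1-(b/a)^q\big)\,h(a^qs)\Big)\,ds,\tag{3}$$

$$\kappa=\sup\{q\ge0:J(q)\le1\},\qquad \theta=\frac12+\frac{\min\{\kappa,2\}}4.\tag{4}$$

These definitions reflect the following picture, which the lemmas make precise. Within distance $N_k^{-1/4}$ of $\Gamma$, the line search is dominated by the noise in the loss values. It accepts $\alpha_{\max}$ unless the current mini-batch has the largest loss in the window. The unstable component is therefore multiplied by $b$ at such record times and by $a$ otherwise. This produces a power-law tail of index $\kappa$ between the scales $N_k^{-1/2}$ and $N_k^{-1/4}$.

We first recall a classical form of the conditional Borel–Cantelli lemma.

**Lemma 2.1.** *Let $\{\mathcal H_j\}$ be a filtration and let $Z_j\in[0,C]$ be $\mathcal H_{j+1}$-measurable. Then $\sum Z_j=\infty$ a.s. on the event $\{\sum\mathbb E[Z_j|\mathcal H_j]=\infty\}$.*

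**Proof.** We may take $C=1$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the sequence $\exp\sum_{j<n}(\frac12\mathbb E[Z_j|\mathcal H_j]-Z_j)$ is a positive supermartingale. Hence it is a.s. bounded. □

Let $U_1,U_2,\dots$ be i.i.d. with a continuous law. Call $j>M$ a *record* if $U_j>\max\{U_{j-1},\dots,U_{j-M}\}$. Let $S_T$ be the number of records among $M+1,\dots,M+T$, and put $G_T=a^{T-S_T}b^{S_T}$.

**Lemma 2.2.** *For $q\ge0$, the limit $\Lambda(q)=\lim_TT^{-1}\log\mathbb E[G_T^q]$ exists and has the sign of $J(q)-1$. It is negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$. The number $\kappa$ is finite and continuous in $(a,b)$, and $\kappa>0$ if and only if $a^Mb<1$.*

**Proof.** Let $t=(b/a)^q\in(0,1]$. Put $\mu_n=\mathbb E[t^{S_{n-M}}]$, with $\mu_n=1$ for $n\le M$. Records of two strings remain records after concatenation, so $\mu_{n+n'}\le\mu_n\mu_{n'}$. Hence $\mu_n^{1/n}\to1/\rho$, where $\rho\in[1,1/t]$ is the radius of convergence of $\Psi(s)=\sum\mu_ns^n$. Thus $\Lambda(q)=\log(a^q/\rho)$.

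Suppose that the largest of $n+1$ values is in position $j+1$. It is a record exactly when $j\ge M$, and the next $M$ positions are not records. The strings on its two sides have independent uniform relative orders. Therefore

$$(n+1)\mu_{n+1}=\sum_{j=0}^nt^{\mathbf 1\{j\ge M\}}\mu_j\mu_{n-j}.$$

This says that $\Psi'=t\Psi^2+(1-t)h'\Psi$, which is the equation of [18, Theorem 18]. Its solution with $\Psi(0)=1$ is

$$\Psi(s)=\frac{e^{(1-t)h(s)}}{1-t\int_0^se^{(1-t)h(v)}\,dv}.$$

By Pringsheim's theorem, $\rho$ is the unique positive zero of the denominator. So $a^q-\rho$ has the sign of $t\int_0^{a^q}e^{(1-t)h(v)}dv-1=J(q)-1$.

The function $J$ is analytic and tends to infinity with $q$. Thus $\Lambda$ is eventually positive and vanishes on no interval. Since $\Lambda$ is convex and $\Lambda(0)=0$, the sign pattern and the finiteness of $\kappa$ follow. The inequalities $J(q)<1$ and $J(q)>1$ persist under small changes of $(a,b)$, which gives continuity.

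Finally, $J'(0)=\log(a^Mb)/(M+1)$. Since $\mathbb E[S_T]=T/(M+1)$, Jensen's inequality also gives $\Lambda(q)\ge qJ'(0)$. These two facts prove the last claim. □

We now introduce local coordinates. Fix a compact set $K$ of regular points. Fix also a relatively open set $\Gamma_0\supset K$ whose closure is compact and consists of regular points. Near this closure, the nearest point projection $\pi$ onto $\Gamma$ is smooth. Put

$$z_k=\pi(x^{(k)}),\qquad w_k=x^{(k)}-z_k,\qquad y_k=\|P(z_k)w_k\|,\qquad s_k=\|(I-P(z_k))w_k\|.$$

By (B), the gap $D_k=f(x^{(k)})-f^*$ is comparable to $\|w_k\|^2$, and $\xi_k=\nabla f_{\mathcal N_k}(z_k)$ is normal to $\Gamma$. Let $\zeta_k$ be the constant value of $f_{\mathcal N_k}-f^*$ on $\Gamma$. It depends only on $\mathcal N_k$, so the $\zeta_k$ are independent.

Set $\sigma_k=k^{-p/2}$ and $e_k=\sigma_k\log k$. Call $\mathcal N_k$ *good* if $f_{\mathcal N_k}-f$ and its derivatives up to order three have norm at most $e_k$ at $z_k$. By Hoeffding's inequality,

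$$\mathbb P_k(\mathcal N_k\text{ is not good})\le C\exp(-c\log^2k).\tag{5}$$

We observe the algorithm from a time $m\ge k_0$ at which $z_m\in K$ and $\|w_m\|\le\delta$. Its earlier history is arbitrary. Let $\tau$ be the first $k>m$ such that $\mathcal N_{k-1}$ is not good or $z_k\notin\Gamma_0$. Let $\mathcal G$ be the event that all $\mathcal N_k$ with $m\le k<\tau$ are good. Put

$$m_1=m+\lceil m^{1/4}\rceil,\qquad Y_k=y_k\mathbf 1\{\tau>k\},\qquad \Sigma_m=\sum_{k\ge m}e_k^2.$$

As $m\to\infty$, we have $\mathbb P_m(\mathcal G)\to1$ and $\Sigma_m\to0$. From now on $\delta$ is sufficiently small and $m$ sufficiently large. We denote the gradient along $\Gamma$ by $\nabla_\Gamma$.

**Lemma 2.3.** *For $m\le k<\tau$,*

$$\|w_k\|^2\le C(\delta^2r^{k-m}+e_k),\qquad s_k\le C(\delta r^{k-m}+e_k).\tag{6}$$

*If in addition $\mathcal N_k$ is good, then $\alpha_k\ge\alpha_*(z_k)$ and the following hold.*

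*(i) $\|z_{k+1}-z_k\|\le C(\|w_k\|^2+e_k^2)$.*

*(ii) For $k\ge m+M$,*
$$D_{k+1}\le r\max_{0\le j\le M}D_{k-j}+C\max_{0\le j\le M}|\zeta_{k-j}-\zeta_k|+Ce_k^2.\tag{7}$$

*(iii) For $k\ge m_1$, with $\lambda$ and $P$ evaluated at $z_k$,*
$$y_{k+1}=\|(1-\alpha_k\lambda)Pw_k-\alpha_kP\xi_k\|+O(\sqrt{e_k}\,y_k+e_k^2),\tag{8}$$
$$z_{k+1}=z_k-\tfrac12\alpha_ky_k^2\,\nabla_\Gamma\lambda(z_k)+O(e_ky_k+e_k^2).\tag{9}$$

**Proof.** Fix a small $\Delta>0$ and take $m$ so large that $e_m\le\Delta$. We provisionally assume $\|w_j\|\le\Delta$ for $m\le j\le k$. The constants below do not depend on $\Delta$.

Let $\mathcal N_k$ be good, and drop the index $k$ where possible. For $x'$ near $z$ and $0<\alpha\le\alpha_{\max}$, Taylor's formula gives

$$f_{\mathcal N_k}(x')=f(x')+\zeta_k+O(e\|x'-z\|+\|x'-z\|^4),\tag{10}$$

$$g=\xi+Hw+\tfrac12\nabla^3f(z)[w,w]+O(e\|w\|+\|w\|^3),\tag{11}$$

$$\begin{aligned}&f_{\mathcal N_k}(x-\alpha g)+\gamma\alpha\|g\|^2-f_{\mathcal N_k}(x)\\&\qquad=\tfrac{\alpha^2}2g^THg-(1-\gamma)\alpha\|g\|^2+O\big((e+\|w\|)\alpha^2\|g\|^2\big).\end{aligned}\tag{12}$$

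The inequality $\alpha_*\lambda<2(1-\gamma)$ holds with a uniform margin on $\Gamma_0$. So (12) is nonpositive at $\alpha=\alpha_*$, and $\alpha_k\ge\alpha_*$.

By (11), $\|x^{(k+1)}-z\|\le C(\|w\|+e)$. Hence $D_{k+1}\le C(D_k+e^2)$. Since (11) also gives $\|g\|^2\ge cD_k-Ce^2$, we obtain $\|g\|^2\ge cD_{k+1}-Ce^2$. Let $k\ge m+M$ and $R=\max_{0\le j\le M}D_{k-j}$. Inserting (10) in the acceptance condition yields

$$(1+c)D_{k+1}\le R+\max_{0\le j\le M}|\zeta_{k-j}-\zeta_k|+C(e\sqrt R+R^2+e^2).$$

As $R\le C\Delta^2$, Young's inequality gives (7).

During the first $M$ steps, $D_k\le C(\delta^2+e_m^2)$. Moreover $|\zeta_j|\le e_j$ and $e_{k-M}/e_{k+1}\to1$. Induction in (7) therefore gives $D_k\le C(\delta^2r^{(k-m)/(M+1)}+e_k)$. This proves the first bound in (6). For small $\delta$ and large $m$, it also propagates the provisional assumption.

Write $x^{(k+1)}=z+w'+w''$, where $w'=(I-\alpha_kH)w-\alpha_k\xi$ is normal at $z$ and

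$$w''=-\tfrac{\alpha_k}2\nabla^3f(z)[w,w]+O(e\|w\|+\|w\|^3).$$

We have $\pi(z+w')=z$, and the derivative of $\pi$ at $z$ is the tangent projector $\Pi$. Hence

$$\begin{aligned}z_{k+1}&=z-\tfrac{\alpha_k}2\Pi\nabla^3f(z)[w,w]+O(e\|w\|+\|w\|^3),\\ w_{k+1}&=w'+O(\|w\|^2+e^2).\end{aligned}\tag{13}$$

This proves (i). Since $P$ is Lipschitz continuous, (R1) and (13) give $s_{k+1}\le rs_k+C(e+\|w\|^2)$. The second bound in (6) follows.

For $k\ge m_1$ we have $r^{k-m}\le e_k$, so $\|w\|^2\le Ce$ and $s\le Ce$. Thus $\|w\|^2\le C(\sqrt e\,y+e^2)$, and (13) gives (8). Finally, the derivative of the simple eigenvalue $\lambda$, with unit eigenvector $v$, is $\nabla^3f[v,v,\cdot]$. Therefore $\Pi\nabla^3f(z)[w,w]=y^2\nabla_\Gamma\lambda+O(ey+e^2)$, which gives (9). □

In the next two lemmas we assume $m_1\le k<\tau$ and $z_k\in K$. We work on the time interval $I_k=[k,k+3k^{1/4}]$ and write $\sigma=\sigma_k$, $e=e_k$. Uniformly for $n\in I_k$, we have $\sigma_n/\sigma\to1$. While the mini-batches are good, $z_n$ moves by at most $Ck^{1/4}e\to0$. So, for large $k$, the time $\tau$ can fall in $I_k$ only because a mini-batch is not good. The thresholds on $k$ below do not depend on $m$.

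**Lemma 2.4.** *Fix $\bar z\in K$ and evaluate $a,b$ at $\bar z$. There is $C_0\ge1$ with the following property. For every $T\ge1$ and $\varepsilon>0$, there are $A,\omega>0$ and a neighbourhood $V$ of $\bar z$ for which the statements below hold when $k$ is large and $z_k\in V$.*

*Let $B=M+T$, let $n,n+B\in I_k$, and let $n<\tau$. Let $S$ be the number of records of the string $\zeta_n,\dots,\zeta_{n+B-1}$. There is an event $\mathcal E$ such that*

$$|\mathbb P_n(\mathcal E\cap\{S=j\})-\mathbb P(S_T=j)|\le\varepsilon\qquad(0\le j\le T),\tag{14}$$

*and on $\mathcal E\cap\{Y_n\ge A\sigma\}$:*

*(i) $Y_{n+B}\ge C_0^{-B}Y_n$;*

*(ii) if $Y_n\le\omega\sqrt\sigma$, and either $S=0$ or $Y_n\ge\sigma\log^2k$, then*
$$C_0^{-1}a^{T-S}b^S\,Y_n\le Y_{n+B}\le C_0\,a^{T-S}b^S\,Y_n.$$

**Proof.** Let $\mathcal E$ be the event that, within the block $[n,n+B)$, all mini-batches are good, $\|\xi_j\|\le A_1\sigma$, and $|\zeta_j-\zeta_{j'}|\ge3\nu\sigma$ for $j\ne j'$. By the central limit theorem, the $\zeta_j/\sigma$ converge jointly to i.i.d. nondegenerate Gaussians. Together with (5) and Chebyshev's inequality, this gives (14) if $\nu$ is small and $A_1,k$ are large.

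On $\mathcal E$, equation (8) reads

$$y_{j+1}=|1-\alpha_j\lambda(z_j)|\,y_j+O(A_1\sigma+\sqrt e\,y_j).$$

By (R2), the finitely many possible values of $|1-\alpha_j\lambda(\bar z)|$ lie in an interval $[1/\mu,\mu]$. Take $V$ small and $A,k$ large. By induction along the block, $y_{j+1}/y_j$ is then within a factor $2^{1/B}$ of $|1-\alpha_j\lambda(\bar z)|$. This proves (i) with $C_0=2\mu^M$.

For (ii), it remains to show that the last $T$ iterations use $\alpha_*$ at records and $\alpha_{\max}$ otherwise. If $Y_n\le\omega\sqrt\sigma$, then $\|w_j\|^2+\|g_j\|^2\le C_T\omega^2\sigma+Ce^2$ throughout the block. By (10), for small $\omega$ and large $k$, both

$$f_{\mathcal N_j}(x^{(j)})\qquad\text{and}\qquad f_{\mathcal N_j}(x^{(j)}-\alpha_{\max}g_j)+\gamma\alpha_{\max}\|g_j\|^2$$

are within $\nu\sigma$ of $f^*+\zeta_j$.

*Case 1: $j$ is not a record.* The reference value is at least $f^*+\zeta_j+2\nu\sigma$, so $\alpha_{\max}$ is accepted.

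*Case 2: $j$ is a record.* The reference value is $f_{\mathcal N_j}(x^{(j)})$. Here $S\ne0$, so $Y_n\ge e\log k$ and $y_j\ge c_Te\log k$. By (6) and (11), $g_j=\lambda(z_j)P(z_j)w_j+O(e)$. Hence $g_j^TH(z_j)g_j=(\lambda(z_j)+o(1))\|g_j\|^2$. By (12) and (R2), every trial value above $\alpha_*$ is rejected. □

The following estimate is the core of the analysis.

**Lemma 2.5.** *For every $\eta>0$, all large $k$, and all integers $l\in[k^{1/4},3k^{1/4}]$,*

$$k^{-p\theta(z_k)-\eta}\le\mathbb E_k[Y_{k+l}^2]\le k^{-p\theta(z_k)+\eta}.$$

**Proof.** The set $K$ is compact and $\theta$ is continuous. It therefore suffices to prove the bounds with $\theta(\bar z)$ in place of $\theta(z_k)$, for $z_k$ in a neighbourhood of a fixed $\bar z\in K$. The neighbourhood may depend on $\eta$.

*Upper bound.* If $\kappa=0$, the bound follows from (6). Otherwise fix $0<q<\min\{\kappa,2\}$. By Lemma 2.2, we can choose $T$ with $C_0^q\,\mathbb E[G_T^q]\le1/4$.

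By (8), we always have $Y_{n+B}\le C_T(Y_n+e)$. We use this bound when $Y_n<\sigma\log^2k$ or $\mathcal E$ fails, and Lemma 2.4(ii) otherwise. For small $\varepsilon$, we obtain

$$\mathbb E_n[Y_{n+B}^q]\le\tfrac12Y_n^q+\iota\quad\text{on }\{Y_n\le\omega\sqrt\sigma\},\qquad \iota=C(\sigma\log^2k)^q.\tag{15}$$

Define $W_n=\min\{Y_n,\omega\sqrt\sigma\}^q$. Then

$$\mathbb E_n[W_{n+B}]\le W_n+\iota\tag{16}$$

holds everywhere, because $W_n$ is at its maximal value wherever (15) does not apply.

We next show that the region $Y_n>\omega\sqrt\sigma$ is left quickly enough. Suppose that $|\zeta_j|\le\nu'\sigma$ for $n\le j<n+\ell$. Then either $Y_{n+\ell}=0$, or (6) and (7) give

$$Y_{n+\ell}^2\le Cr^{\ell/(M+1)}\sigma\log k+C\nu'\sigma+Ce^2.$$

Choose a small constant $\nu'$, and a sufficiently large multiple $\ell$ of $B$ with $\ell=O(\log\log k)$. Then $Y_{n+\ell}\le\omega\sqrt\sigma/2$. By independence and the central limit theorem, the supposed event has conditional probability at least $c^\ell\ge(\log k)^{-C}$.

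We use this fact if $Y_n>\omega\sqrt\sigma$. Otherwise we use (15) once and then (16). In both cases,

$$\mathbb E_n[W_{n+\ell}]\le\big(1-(\log k)^{-C}\big)W_n+\ell\iota.$$

Iterating $\lfloor l/\ell\rfloor$ times, so as to end at $k+l$, gives $\mathbb E_k[W_{k+l}]\le\sigma^q(\log k)^C$. Since $q<2$ and $Y_n^2\le C\sigma\log k$, we also have $Y_n^2\le C\sigma^{1-q/2}W_n\log k$. Therefore

$$\mathbb E_k[Y_{k+l}^2]\le\sigma^{1+q/2}(\log k)^C=k^{-p(1/2+q/4)}(\log k)^C.$$

It remains to take $q$ close to $\min\{\kappa,2\}$.

*Lower bound.* We first show that, for each fixed $A$,

$$\mathbb P_n(Y_{n+1}\ge A\sigma)\ge c_A>0\quad\text{on }\{\tau>n\}.\tag{17}$$

For a good mini-batch, (8) implies both

$$y_{n+1}\ge cy_n-C\|\xi_n\|-Ce^2\qquad\text{and}\qquad y_{n+1}\ge c\|P\xi_n\|-Cy_n-Ce^2.$$

If $y_n\ge A'\sigma$ with $A'$ large, the first inequality and Chebyshev's inequality give (17). If $y_n<A'\sigma$, we use the second. By (R3) and the Berry–Esseen theorem, $\|P\xi_n\|$ exceeds any fixed multiple of $\sigma$ with probability bounded away from zero. This proves (17).

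Since $\mathbb P_k(\tau>k+l)\to1$, we deduce $\mathbb E_k[Y_{k+l}^2]\ge c\sigma^2$. This settles the case $\kappa\ge2$.

Let $\kappa<2$. Consider any pair $(T,j)$ such that

$$\varphi:=\mathbb P(S_T=j)>0,\qquad Q:=a^{T-j}b^j/C_0\ge2.$$

Apply Lemma 2.4 with $\varepsilon=\varphi/2$, and put $\omega'=\omega C_0^{-B}/Q$. Let $y\le\omega'\sqrt\sigma$ be a level with $y\ge A\sigma$ if $j=0$, and $y\ge\sigma\log^2k$ otherwise. Then

$$\mathbb P_n(Y_{n+B}\ge Qy)\ge\varphi/2\quad\text{on }\{Y_n\ge y\}.\tag{18}$$

Indeed, on $\mathcal E\cap\{S=j\}$ we can use part (ii) of that lemma if $Y_n\le\omega\sqrt\sigma$, and part (i) otherwise.

We apply (18) in two stages. In the first stage, $j=0$ and $T$ is large. This is allowed because a decreasing string has no records. By (17) and $O(\log\log k)$ applications of (18), the process exceeds $\sigma\log^2k$ at the end of the stage with probability at least $(\log k)^{-C}$.

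For the second stage, fix $q>\kappa$. Since $\Lambda(q)>0$, some $T$ satisfies $\mathbb E[G_T^q]\ge2(T+1)(2C_0)^q$. Hence some $j$ satisfies $\varphi Q^q\ge2^{1+q}$, which implies $Q\ge2$ and $\varphi/2\ge Q^{-q}$. Let $n_*$ be the largest integer with $Q^{n_*}\sigma\log^2k\le\omega'\sqrt\sigma$. After $n_*$ applications of (18), the process exceeds $\omega'\sqrt\sigma/Q$ with conditional probability at least $Q^{-qn_*}\ge\sigma^{q/2}$.

The two stages have a deterministic total length $O(\log k)<l$. We can thus start them so that they end at time $k+l$. This gives

$$\mathbb E_k[Y_{k+l}^2]\ge\sigma^{1+q/2}(\log k)^{-C},$$

and we take $q$ close to $\kappa$. □

The first consequence is the exact exponent of the error at an isolated minimizer.

**Theorem 2.1.** *Assume (A), (B), (C), with $\Gamma=\{x^*\}$ and $x^*$ regular. There is $\delta>0$ such that, for all large $m$, on $\{\|x^{(m)}-x^*\|\le\delta\}$,*

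$$\mathbb E_m\big[(f(x^{(n)})-f^*)\mathbf 1_{\mathcal G}\big]=N_n^{-\theta(x^*)+o(1)}\qquad(n\to\infty).$$

*The probability $\mathbb P_m(\mathcal G)$ tends to one as $m\to\infty$.*

**Proof.** Lemma 2.5 with $l=\lceil n^{1/4}\rceil$ and $k=n-l$ gives $\mathbb E_m[Y_n^2]=N_n^{-\theta+o(1)}$. On $\{\tau>n\}$, the gap $D_n$ is comparable to $y_n^2+s_n^2$, and $s_n^2\le N_n^{-1+o(1)}$. Finally, $\mathcal G=\{\tau=\infty\}$, and by (5) the probability $\mathbb P_m(n<\tau<\infty)$ decays faster than any power of $n$. □

We turn to the motion along $\Gamma$. By (9), it approximates the flow

$$\phi'(t)=-\nabla_\Gamma\lambda(\phi(t))\tag{19}$$

with the random clock $t_k=\frac12\sum_{j=m_1}^{k-1}\alpha_jY_j^2$. We write $t_\infty=\lim_kt_k$.

**Lemma 2.6.** *Let $\phi:[0,\bar t\,]\to\Gamma$ solve (19), and let $K$ be a neighbourhood in $\Gamma$ of its image. Suppose that $\|x^{(m)}-\phi(0)\|\le\delta$. For small $\delta$ and large $m$, the following hold on $\mathcal G$.*

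*(i) If $k\ge m_1$ and $t_k\le\bar t$, then $k<\tau$, $z_k\in K$ and $\|z_k-\phi(t_k)\|\le\chi$. Here $\chi$ is deterministic and tends to zero as $\delta\to0$ and $m\to\infty$.*

*(ii) If $p\theta<1$ on $\phi([0,t'])$ for a given $t'\le\bar t$, then $t_\infty>t'$ a.s.*

**Proof.** By (6) and Lemma 2.3(i), $\|z_k-\phi(0)\|\le C(\delta+m^{1/4}e_m)$ for $m\le k\le m_1$. Afterwards, (9) is a perturbed Euler scheme for (19) with steps at most $Ce_m$. By the Cauchy–Schwarz inequality, its perturbations up to time $k$ add up to at most $C(\sqrt{t_k\Sigma_m}+\Sigma_m)$. The vector field is Lipschitz continuous on $\Gamma_0$. The discrete Gronwall inequality therefore gives the distance bound with

$$\chi=C\big(\delta+m^{1/4}e_m+\sqrt{\Sigma_m}\big).$$

By induction, this bound keeps $z_k$ in $K$. This proves (i).

On $\mathcal G\cap\{t_\infty\le t'\}$, part (i) gives $\tau=\infty$, $z_k\in K$ and $p\theta(z_k)\le1-\eta$ for all $k\ge m_1$, with a fixed $\eta>0$. Put

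$$k_1=m_1,\qquad k_{j+1}=k_j+2\lceil k_j^{1/4}\rceil,\qquad Z_j=\sum_{k_j\le n<k_{j+1}}Y_n^2.$$

Each $Z_j$ is $\mathcal F_{k_{j+1}}$-measurable, and $Z_j\le Ck_j^{1/4}e_{k_j}\le C$. Apply Lemma 2.5 to the second half of the sum defining $Z_j$. On the event in question, this yields

$$\mathbb E_{k_j}[Z_j]\ge\frac{k_{j+1}-k_j}{2k_j}.$$

These numbers are not summable. By Lemma 2.1, $t_\infty=\infty$ a.s. on that event, so the event is null. □

We can now identify the limit of the iterates.

**Theorem 2.2.** *Assume (A), (B), (C). Let $\phi$ solve (19), and let $t_*\ge0$ be such that $\phi([0,t_*])$ consists of regular points. Suppose that*

$$p\,\theta(\phi(t))<1\ \text{ for }0\le t<t_*,\qquad p\,\theta(\phi(t))>1\ \text{ for all }t>t_*\text{ close to }t_*.$$

*For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $m$, on $\{\|x^{(m)}-\phi(0)\|\le\delta\}$,*

$$\mathbb P_m\big(x^{(k)}\text{ converges to a point of }\Gamma\text{ within }\varepsilon\text{ of }\phi(t_*)\big)\ge1-\varepsilon.$$

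*In particular, taking $t_*=0$, every regular point with $p\theta>1$ is stable.*

**Proof.** Choose $\nu>0$ so small that $\phi([0,t_*+3\nu])$ is regular, $p\theta>1$ on $\phi((t_*,t_*+3\nu])$, and $\|\phi(t)-\phi(t_*)\|\le\varepsilon/2$ for $|t-t_*|\le3\nu$. If $t_*>0$, require also $\nu<t_*$. Apply Lemma 2.6 with $\bar t=t_*+3\nu$. Its part (ii) gives $t_\infty\ge t_*-\nu$ a.s. on $\mathcal G$, an inequality which is trivial if $t_*=0$.

To exclude an overshoot, choose $\eta>0$ so that $K^+=\{z\in K:p\theta(z)\ge1+2\eta\}$ is a neighbourhood in $\Gamma$ of $\phi([t_*+\nu/2,t_*+2\nu])$. Write $n'=n-\lceil n^{1/4}\rceil$ and set

$$X=\sum_{n:\,n'\ge m_1}Y_n^2\,\mathbf 1\{\tau>n',\ z_{n'}\in K^+\}.$$

By Lemma 2.5, $\mathbb E_m[X]\le C\sum_{n\ge m}n^{-1-\eta}\to0$.

Suppose that $\mathcal G$ occurs and $t_\infty>t_*+2\nu$. Between the times $\max\{n',m_1\}$ and $n$, the clock advances by at most $Cm^{1/4}e_m<\nu/2$. Hence every $n$ with $t_n\in[t_*+\nu,t_*+2\nu]$ satisfies $n'\ge m_1$ and, by Lemma 2.6(i), $z_{n'}\in K^+$. It follows that $\frac12\alpha_{\max}X\ge\nu-Ce_m$. By Markov's inequality, the probability of this event tends to zero.

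Thus, with probability at least $1-\varepsilon$, the event $\mathcal G$ occurs and $|t_\infty-t_*|\le2\nu$. In that case $\tau=\infty$ and $\sum y_k^2<\infty$. By (9), $z_k$ converges, and by (6), $w_k\to0$. The limit is within $\chi+\varepsilon/2\le\varepsilon$ of $\phi(t_*)$. □

Since $m=k_0$ is allowed, Theorem 2.2 covers runs started near $\phi(0)$ with a large initial mini-batch. The next result needs no condition on the initialization.

**Theorem 2.3.** *Assume (A), (B), (C). For every $k_0$ and every initial point, the probability that $x^{(k)}$ converges to a regular point $z$ with $p\theta(z)<1$ and $\nabla_\Gamma\lambda(z)\ne0$ is zero.*

**Proof.** Fix such a point $z$, and solve (19) from $\phi(0)=z$. Choose $\nu>0$ such that $\phi(\nu)\ne z$ and $\phi([0,2\nu])$ consists of regular points with $p\theta<1$. Suppose that $\|x^{(m)}-z\|\le\delta$. By Lemma 2.6, a.s. on $\mathcal G$, some $z_k$ lies within $\chi+Ce_m$ of $\phi(\nu)$. For small $\delta$ and large $m$, this is incompatible with $\|x^{(k)}-z\|\le\delta$. Hence

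$$\mathbb P\big(\|x^{(k)}-z\|\le\delta\text{ for all }k\ge m\big)\to0\qquad(m\to\infty).$$

These events increase with $m$, so they are all null. Countably many of the corresponding open balls cover the set of points in the statement. □

**Remark 2.1.** For $p>2$, every regular point is stable, since $\theta\ge1/2$. For $1<p<2$, Lemma 2.2 shows that $1-p\theta$ has the sign of $\Lambda(4/p-2)$. Stability is then decided by the moment of order $4/p-2$ of $G_T$.

**Remark 2.2.** The effect is caused by the comparison of different mini-batches. The proof of Lemma 2.3 also applies when $M=0$, or when all $f_i$ have the same value on $\Gamma$. In both cases the terms in $\zeta$ disappear from (7). On $\mathcal G$, we then get

$$\|w_k\|^2\le C(\delta^2r^{k-m}+e_k^2),\qquad \sum_{k\ge m}\|z_{k+1}-z_k\|\le C(\delta^2+\Sigma_m).$$

So the error is at most $N_k^{-1+o(1)}$, and every regular point is stable for every $p>1$. In particular, adding constants to the individual losses can change the limit of the non-monotone method, although it changes no gradient.

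## 3. A specific setting: the line search parameters of Deep-LISA

The Deep-LISA experiments in [1] use $\beta=1/2$ and $\gamma=0.1$. With these values and $2<u<3.6$, condition (R2) holds and

$$a=u-1,\qquad b=u/2-1.$$

**Corollary 3.1.** *Let $1<p<2$. The equation $J(4/p-2)=1$ has a unique root $u_p\in(2,3)$, and $u_p$ is strictly increasing in $p$.*

*Assume (A), (B), (C). Suppose that a solution of (19) starts with $u(\phi(0))\in(u_p,3.6)$ and reaches the level $u_p$, with (R1) and (R3) holding on the closed arc so traversed. As $m\to\infty$ and $x^{(m)}\to\phi(0)$, the iterates converge with probability tending to one, and the sharpness of their limit tends in probability to $u_p/\alpha_{\max}$.*

**Proof.** Put $q=4/p-2$. Both $a$ and $b$ increase strictly with $u$, and hence so does $\Lambda(q)$. As $u\downarrow2$, we have $b\to0$ and $J(q)\to0$. At $u=3$, we have $a^Mb\ge1$, so $\kappa=0$ and $J(q)>1$. This gives a unique root, with $p\theta>1$ below it and $p\theta<1$ above it.

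Since $\kappa(u_p)=4/p-2$ and $\kappa$ is nonincreasing in $u$, the root increases strictly with $p$. Finally, $\lambda$ decreases strictly along a nonconstant solution of (19), so Theorem 2.2 applies. □

For $M=1$, the integral (3) is elementary, and $u_p$ solves

$$(u-1)^q-\Big(\frac u2-1\Big)^q=q\log\frac{2(u-1)}{u-2},\qquad q=\frac4p-2.\tag{20}$$

**Table 1.** Selected value of $\alpha_{\max}\lambda$ for $M=1$, computed from (20).

| Growth exponent $p$ | $\downarrow1$ | $4/3$ | $8/5$ | $\uparrow2$ |
|---|---|---|---|---|
| Moment order $q$ | $\uparrow2$ | $1$ | $1/2$ | $\downarrow0$ |
| $u_p$ | $2.784$ | $2.891$ | $2.946$ | $3$ |

All the hypotheses are met by the two-layer linear network

$$f_i(x)=\tfrac12(x_1x_2-i)^2,\qquad i\text{ uniform on }\{0,1,2\}.$$

Here $\Gamma=\{x_1x_2=1,\ x_1>0\}$, and the losses on $\Gamma$ are $1/2$, $0$ and $1/2$. The only nonzero Hessian eigenvalue is $\lambda=x_1^2+x_2^2$. The gradients $\nabla f_i=(1-i)(x_2,x_1)$ lie in its eigenspace, and the flow (19) drives $\lambda$ towards $2$.

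Take $\alpha_{\max}=1$, and start near a minimizer with $\lambda=3.5$, using a large initial mini-batch. For $M=1$, the sharpness of the limit is, with high probability, close to $2.891$ if $N_k\sim k^{4/3}$, close to $2.946$ if $N_k\sim k^{8/5}$, and close to $3.5$ if $N_k\sim k^3$. For $M=0$, it stays close to $3.5$ under all three schedules.

## 4. Conclusions

When a line search compares losses from different mini-batches, the mini-batch schedule determines which minimizer is returned. The explicit exponent $\theta$ gives the local error, and the equation $p\theta=1$ locates an edge of stability strictly above $2/\alpha_{\max}$.

The results are asymptotic, and the drift near the threshold is slow, so they do not predict the sharpness after a fixed training budget. They require a single unstable Hessian direction. They also leave open the regions where $p\theta$ is identically one, which occur for $p=2$. Finally, they concern Algorithm 1 with independent sampling. The warm-started trial step and the epoch-wise sampling of the practical Deep-LISA implementation would need a separate analysis.
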